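\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\Paths}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\Splits}{\mathcal{G}}
\newcommand{\lT}{\underline{T}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Multi-Commodity Nash Flows Over Time\\ with Traffic Signals and Unending Inflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash flows over time are the dynamic equilibria of the deterministic queuing model. For general origin-destination
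pairs they are known to exist if the inflow stops after finite time and the capacities are positive. We prove
existence for all locally integrable inflow rates on $[0,\infty)$ and for capacities that may vanish, as they do at a
red light. The capacities may also react to the traffic, by any control rule with closed graph and convex values.
Exit times are discontinuous in this setting, but the equilibria are exact, under the convention that no particle
passes at the instant at which a light turns red. For constant positive capacities and constant transit times we
obtain multi-commodity thin flows with unending inflow, which settles a problem posed by Sering. Finally, we consider
signals that follow the proportional rule. We show that some Nash flow over time has bounded queues whenever some
static routing and signal timing serve the average demand with spare capacity. This last result assumes constant
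transit times, a common cycle length, positive minimum green times, and bounded inflow rates whose integrals stay
within a constant of a linear function.
\end{abstract}

\section{Introduction.}
Much of the delay in a city arises at junctions. Drivers wait for a green light or give way to a major road, and they
choose their routes with these delays in mind. Many signals in turn measure the queues and adjust their green times.
A model of this interplay should at least have an equilibrium. If the demand never stops, one would also like to know
whether an equilibrium can serve it without ever longer queues.

We study both questions in the \emph{deterministic queuing model}. Traffic is a continuous flow in a directed graph.
A particle that enters an arc first needs a transit time to reach the head. There it joins a point queue, which is
served in first-in-first-out (FIFO) order at a rate given by the capacity. In a \emph{Nash flow over time} almost every
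particle takes a fastest route, given the queues that it will meet. Sering~\cite{sering2020} proved that such
equilibria, and the \emph{multi-commodity thin flows} that describe their derivatives, exist for any number of
origin-destination pairs. His theorem assumes constant positive transit times and capacities, and constant inflow rates
on bounded intervals. He states the case of unending inflow as an open problem.

\paragraph{Red phases and unending inflow.} Three difficulties arise beyond these assumptions. First, with several
commodities the best route of a particle can depend on flow that departs later, so an equilibrium cannot be built
forward in time. Second, if capacities vanish, an arbitrarily small amount of extra flow can make a whole interval of
particles miss a green phase. Travel times then lack the continuity on which the variational inequalities
of~\cite{ccl2015,sering2020} rest; see Example~\ref{ex:jump}. Third, if capacities react to the traffic, the route
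choices need not even determine the flow; see Example~\ref{ex:loading}.

\subsection{Related work.}
\paragraph{Nash flows over time.} The queuing model goes back to Vickrey~\cite{vickrey1969}. Koch and
Skutella~\cite{koch2011} described its single-commodity equilibria by thin flows. Cominetti, Correa and
Larr\'e~\cite{ccl2015} proved existence, including the case of several commodities with $L^p$ inflow rates on a finite
horizon. Meunier and Wagner~\cite{meunier2010} treated more general arcs with continuous travel times, and Han, Friesz
and Yao~\cite{han2013} treated the choice of departure times. Unending constant inflow can be handled if the commodities
share their origin or their destination~\cite{seringskutella2018,sering2020}. Pham and Sering~\cite{pham2020} allowed
time-dependent speed limits and capacities for one commodity, provided that both are right-constant and strictly
positive. For one commodity and constant data, Cominetti, Correa and Olver~\cite{cco2022} showed that the queues stay
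bounded if the inflow rate does not exceed the capacity of a minimum cut.

The most general existence theorem that we know is due to Graf, Harks and Markl~\cite{ghm2024}. They apply the
Kakutani--Fan--Glicksberg theorem to arc inflows and outflows jointly, for abstract physical and behavioral operators
that satisfy continuity conditions. Their physical models include the deterministic queuing model with positive
capacities and non-negative transit times. They reach an infinite horizon if the flows terminate or if the route choice
does not look into the future. Neither holds for Nash flows over time with unending inflow.

\paragraph{Traffic signals.} Dynamic equilibrium models usually replace a signal by its average capacity, which avoids
the jumps in the travel times. This approximation was analyzed by Han et al.~\cite{han2014} and is used, for example,
in~\cite{han2015}. Mounce~\cite{mounce2009} proved existence in a continuous queuing model with responsive green time
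proportions. Smith~\cite{smith1980} designed the local policy $P_0$, which maximizes the capacity of a network under
selfish routing in steady state. Related guarantees are known for day-to-day and quasi-dynamic models;
see~\cite{smith2015,smith2023}. The max-pressure rule was analyzed by Varaiya~\cite{varaiya2013} for given turning
ratios.

\paragraph{Queuing networks.} Bramson~\cite{bramson1996} used an entropy function to prove the stability of a class of
FIFO fluid networks. Bramson, D'Auria and Walton~\cite{bdw2017}, building on~\cite{walton2014}, extended this method to
the \emph{proportional scheduler} and showed that its stability region is maximal. Nilsson and Como~\cite{nilsson2019}
studied rules of this kind for traffic signals. In these results the routing is given and is not an equilibrium.

\subsection{Our contribution.}
Our main result, Theorem~\ref{thm:existence}, is that multi-commodity Nash flows over time exist for all locally
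integrable inflow rates on $[0,\infty)$, all right-continuous FIFO transit times, and all capacities that are selected,
below a locally integrable bound, by a control rule with closed graph and convex values. This covers prescribed
on-off signals, road closures, right of way, and cycle-based adaptive signals such as max-pressure. The model
of~\cite{sering2020} with unending inflow is a special case, and there we also obtain the thin flows
(Corollary~\ref{cor:classical}). Examples show that the conditions on the control rule and our convention for the
end of a green phase cannot simply be dropped.

As in~\cite{ghm2024}, we apply a fixed point theorem to the whole flow, so the route choices need not determine it.
The new step deals with the jumps. Besides its true exit time, which is upper semicontinuous, we give each arc an
optimistic exit time, which is lower semicontinuous. We allow a path if its optimistic arrival times are no later than
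the true earliest arrival times. This is a closed condition, and at a fixed point the two times agree for almost all
particles that use the path. Relaxing a game at its discontinuities is a familiar idea~\cite{simonzame1990}. Here the
relaxation turns out to change nothing.

Our second result, Theorem~\ref{thm:stable}, shows that under the proportional rule the equilibrium can be chosen with
bounded queues and travel times. This holds whenever a central planner, who chooses both the routes and the green times,
could serve the average demand with spare capacity. It is a counterpart of Smith's capacity guarantee for dynamic
equilibria with actual red and green phases. We assume constant transit times, a common cycle length, positive minimum
green times, and bounded inflow rates with bounded cumulative deviation from their averages. The theorem provides one
such equilibrium and makes no claim about the others. The rule and the entropy are taken
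from~\cite{bramson1996,bdw2017}. We combine them with the Nash condition and with a rescaling argument in the spirit of
fluid limits~\cite{dai1995} and of the blow-up method for a priori bounds~\cite{gidas1981}. A rescaling around a large
queue has also been used for instantaneous equilibria with one sink~\cite[Section~10.42.1]{senge2026}.

\subsection{Outline.}
Sections~\ref{sec:notation} and~\ref{sec:dynamics} introduce the notation, the flow dynamics and the control rules. We
define Nash flows over time in Section~\ref{sec:nash} and derive the thin flow equations in Section~\ref{sec:thin}.
Section~\ref{sec:existence} contains the existence theorem and the examples, and Section~\ref{sec:stable} treats the
proportional rule. We conclude in Section~\ref{sec:conclusion}. Two lemmas on a single arc are proved in the appendix.

\section{Notation.}\label{sec:notation}
Points in time are denoted by $\theta$, $\vartheta$ and $\xi$. A \emph{cumulative function} is a non-decreasing, locally
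absolutely continuous function $F$ on $[0,\infty)$ with $F(0)=0$. We write $f$ for its derivative and $\diff F$ for the
measure with density $f$. A cumulative function $\tilde F$ is a \emph{part} of $F$ if $F-\tilde F$ is non-decreasing.
Convergence of cumulative functions always means locally uniform convergence. The parts of $F$ form a convex set, which
is compact by the Arzel\`a--Ascoli theorem.

We put $\inf\emptyset=\infty$ and $[y]_+=\max\{y,0\}$. A non-decreasing map $T\colon[0,\infty]\to[0,\infty]$
\emph{carries} $\diff F$ to $\diff\tilde F$ if $\tilde F(\vartheta)=\diff F(\{\theta\mid T(\theta)\le\vartheta\})$ for
all $\vartheta<\infty$. In this case $\diff\tilde F(Z)=\diff F(T^{-1}(Z))$ for all Borel sets $Z\subseteq[0,\infty)$.

We use three standard facts on locally absolutely continuous functions; see~\cite[Chapter~3]{leoni2017}. If $g$ and
$\psi$ are such functions and $\psi$ is non-decreasing, then $g\circ\psi$ is one too, and its derivative is
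$g'(\psi)\psi'$ almost everywhere, for every Borel version of $g'$. If $\psi'>0$ almost everywhere, then $\psi^{-1}$ is
locally absolutely continuous. Finally, two such functions have the same derivative almost everywhere on the set where
they agree.

\section{Flow dynamics.}\label{sec:dynamics}
A \emph{network} consists of a finite directed graph $G=(V,E)$ and a finite set $J$ of commodities. Commodity~$j$ has an
origin $s_j$, a destination $t_j\neq s_j$ that is reachable from $s_j$, and a locally integrable inflow rate
$r_j\colon[0,\infty)\to[0,\infty)$ with cumulative function $R_j$. Each arc $e$ has a transit time function
$\tau_e\colon[0,\infty)\to[0,\infty)$ such that $\sigma_e(\theta)\coloneqq\theta+\tau_e(\theta)$ is non-decreasing and
right-continuous. It also has a locally integrable maximal capacity with cumulative function $\bar N_e$. The actual
capacity $\nu_e\ge0$ is the derivative of a part $N_e$ of $\bar N_e$.

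\paragraph{Queues.} We first consider one arc and omit its index. Let $A$ be its cumulative inflow. Flow that enters
after time $\xi$ cannot be served before time $\sigma(\xi)$. The cumulative outflow is the largest function that
respects all of these bounds:
\begin{equation}\label{eq:outflow}
D(\vartheta)\coloneqq\inf_{\xi\ge0}\Big(A(\xi)+\big[N(\vartheta)-N(\sigma(\xi))\big]_+\Big).
\end{equation}
This is the usual Lax--Hopf formula for a point queue; cf.~\cite{han2013}. By the FIFO principle, a part $\tilde A$ of
the inflow produces the outflow
\begin{equation}\label{eq:share}
\tilde D(\vartheta)\coloneqq\tilde A(\theta)\qquad\text{for any $\theta$ with }A(\theta)=D(\vartheta).
\end{equation}

\paragraph{Exit times.} Think of $N$ as a counter of the service offered so far. The turn of the particle that enters at
time $\theta$ comes when the counter shows
\[M(\theta)\coloneqq\sup_{0\le\xi\le\theta}\big(N(\sigma(\xi))+A(\theta)-A(\xi)\big).\]
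We define the \emph{exit time} $T$ and the \emph{optimistic exit time} $\lT$ by
\[T(\theta)\coloneqq\inf\{\vartheta\ge0\mid N(\vartheta)>M(\theta)\}\qquad\text{and}\qquad
\lT(\theta)\coloneqq\inf\{\vartheta\ge\theta\mid D(\vartheta)\ge A(\theta)\},\]
with $T(\infty)=\lT(\infty)=\infty$. Thus a particle waits at a red light even if nobody is in front of it, and also if
its turn comes exactly when the light turns red. Exit times are finite if $N$ is unbounded. The optimistic exit time is
only a tool for the proofs.

\begin{lemma}\label{lem:arc}
Let $A$ and $N$ be cumulative functions and let $\tilde A$ be a part of $A$.
\begin{enumerate}
\item $D$ is a part of $N$. The function $\tilde D$ is well-defined, is a part of $D$, and satisfies
$\tilde D\le\tilde A$.
\item $T$ and $\lT$ are non-decreasing with $\theta\le\lT(\theta)\le T(\theta)$. If $T(\theta)<\infty$, then
$N(T(\theta))=M(\theta)$ and $\tilde D(T(\theta))=\tilde A(\theta)$.
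\item $\lT=T$ holds $\diff A$-almost everywhere, and $T$ carries $\diff\tilde A$ to $\diff\tilde D$.
\item Let $\tau$ be constant, extend $A$ by $0$ to negative times, and define the queue
$z(\vartheta)\coloneqq A(\vartheta-\tau)-D(\vartheta)$. Then $z\ge0$, $M(\theta)=N(\theta+\tau)+z(\theta+\tau)$, and for
almost all $\vartheta$
\[D'(\vartheta)=\begin{cases}\nu(\vartheta)&\text{if }z(\vartheta)>0,\\
\min\{A'(\vartheta-\tau),\nu(\vartheta)\}&\text{if }z(\vartheta)=0.\end{cases}\]
\end{enumerate}
\end{lemma}

The outflows depend continuously on the data, while the two exit times are semicontinuous in opposite directions.

\begin{lemma}\label{lem:continuity}
Let $(A^n,\tilde A^n,N^n)\to(A,\tilde A,N)$, where $\tilde A^n$ is a part of $A^n$, and let $\theta_n\to\theta$ in
$[0,\infty]$. Then $D^n\to D$, $\tilde D^n\to\tilde D$, and
\[\limsup_{n\to\infty}T^n(\theta_n)\le T(\theta),\qquad\liminf_{n\to\infty}\lT^n(\theta_n)\ge\lT(\theta).\]
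\end{lemma}

Both lemmas are proved in the appendix.

\paragraph{Multi-commodity flows over time.} Let $\Paths_j$ be the set of simple $s_j$-$t_j$-paths and let $\Paths$ be
the disjoint union of these sets. A \emph{flow over time} is a family $F=(F_{P,v})_{P\in\Paths,v\in P}$ of cumulative
functions, where $F_{P,v}(\theta)$ is the volume on path $P$ that has passed node $v$ by time $\theta$. For
$P\in\Paths_j$ we write $H_P\coloneqq F_{P,s_j}$ for the departures. We require that $\sum_{P\in\Paths_j}H_P=R_j$ and
that $F_{P,v}$ is a part of $\bar N_e$ for all $e=uv\in P$. The set $\X$ of flows over time is non-empty, convex and
compact. For $e=uv$ we put
\[F_{j,e}^+\coloneqq\sum_{P\in\Paths_j:\,e\in P}F_{P,u},\qquad F_{j,e}^-\coloneqq\sum_{P\in\Paths_j:\,e\in P}F_{P,v},
\qquad F_e^\pm\coloneqq\sum_{j\in J}F_{j,e}^\pm.\]
These arc flows conserve each commodity at the nodes by construction.

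\paragraph{Feasibility.} Given $F\in\X$ and capacities $N=(N_e)_{e\in E}$, we apply the definitions above to each arc
$e=uv$ with $A=F_e^+$. This gives $D_e$, $M_e$, $T_e$ and $\lT_e$. For $P\ni e$ let $D_{P,v}$ be the
outflow~\eqref{eq:share} of the part $F_{P,u}$. We call $F$ \emph{feasible} for $N$ if
\begin{equation}\label{eq:feasible}
F_{P,v}=D_{P,v}\qquad\text{for all }P\in\Paths\text{ and }e=uv\in P.
\end{equation}
Summing over the paths gives $F_e^-=D_e$. If $\tau_e$ and $\nu_e>0$ are constant, Lemma~\ref{lem:arc} yields the usual
rule for the outflow rate, the formula $T_e(\theta)=\theta+\tau_e+z_e(\theta+\tau_e)/\nu_e$, and the FIFO identity
$F_{j,e}^-\circ T_e=F_{j,e}^+$. In this case we recover the model of~\cite{sering2020}.

\paragraph{Control rules.} The capacities may depend on the flow in the following way.

\begin{definition}[Control rule]\label{def:rule}
A \emph{control rule} consists of
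\begin{enumerate}
\item a set $\Gamma$ of \emph{plans}, which is a non-empty, convex, compact and metrizable subset of a locally convex
Hausdorff space,
\item a continuous map $\gamma\mapsto N^\gamma$ that assigns to each plan a part $N^\gamma_e$ of each $\bar N_e$, and
\item non-empty convex sets $\Sel(F)\subseteq\Gamma$ for $F\in\X$ such that the graph
$\{(F,\gamma)\mid\gamma\in\Sel(F)\}$ is closed.
\end{enumerate}
A flow over time $F$ with capacities $N$ \emph{obeys} the rule if $N=N^\gamma$ for some $\gamma\in\Sel(F)$.
\end{definition}

Convexity is required of the plans and not of the capacities. Hence every plan may be a genuine on-off schedule. We give
three classes of rules.

\paragraph{Prescribed capacities.} If $\Gamma$ is a single point, we obtain arbitrary locally integrable capacities
$\nu_e\ge0$, such as fixed-time signals or road closures.

\paragraph{Continuous rules.} Every continuous map from $\X$ to capacities is a control rule, with the set of all
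capacities as $\Gamma$. Right of way is an example. If arcs $e_1,\dots,e_k$ share a cumulative capacity $N^0$ in this
order of priority, we put $N_{e_1}\coloneqq N^0$ and $N_{e_{i+1}}\coloneqq N_{e_i}-D_{e_i}$. These are parts of $N^0$ by
Lemma~\ref{lem:arc}, and they are continuous in $F$ by Lemma~\ref{lem:continuity}.

\paragraph{Cycle-based rules.} Divide time into cycles $[k,k+1)$, $k\in\N$. Let $\Splits\subset\R^d$ be a non-empty
compact convex set of \emph{green splits}. Each $g\in\Splits$ determines cumulative capacities $N^g_e$ on $[0,1]$, which
depend continuously on $g$ and have uniformly bounded rates. Typically each junction runs through its phases in a fixed
order, $g$ lists their durations, and an arc has capacity $0$ outside the phases that serve it. In cycle $k$ the rule
selects a split $g_k$ that maximizes $\omega_k(F,\cdot)$, where $\omega_k$ is continuous on $\X\times\Splits$ and
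concave in $g$. This is a control rule with $\Gamma=\Splits^{\N}$. For max-pressure, $\omega_k(F,g)$ is the sum of the
numbers $N_e^g(1)$ weighted by differences of queue lengths at time $k$.

\section{Multi-commodity Nash flows over time.}\label{sec:nash}
Fix $F\in\X$ and capacities $N$. Since inflow rates may vanish, we label particles by their departure time.

\paragraph{Earliest arrival times.} For a simple path $P$ starting at $s_j$ and a node $v\in P$, let $T_{P,v}$ be the
composition of the maps $T_e$ along $P$ up to $v$, where $T_{P,s_j}$ is the identity. We define $\lT_{P,v}$ in the same
way, so that $\lT_{P,v}\le T_{P,v}$. For commodity $j$ we only consider nodes that are reachable from $s_j$. The
\emph{earliest arrival time} at $v$ is
\[\ell_{j,v}(\theta)\coloneqq\min\{T_{P,v}(\theta)\mid P\text{ is a simple $s_j$-$v$-path}\}.\]
By Lemma~\ref{lem:arc}~(ii), neither cycles nor waiting at nodes can lead to an earlier arrival. All of these functions
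are non-decreasing and therefore Borel measurable.

\paragraph{Active arcs.} An arc $e=uv$ is \emph{active} for $j$ and $\theta$ if
$\ell_{j,v}(\theta)=T_e(\ell_{j,u}(\theta))$. We denote the set of these arcs by $E'_{j,\theta}$. A simple path $P$ from
$s_j$ consists of active arcs if and only if $T_{P,v}(\theta)=\ell_{j,v}(\theta)$ for all $v\in P$.

\begin{lemma}\label{lem:active}
For all $j$ and $\theta$, every node that is reachable from $s_j$ is reachable by a simple path of active arcs.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:active}]
Let $S$ be the set of nodes that can be reached by active arcs, and suppose that some arc leaves $S$. Among these arcs
choose $e=uv$ with the smallest value $T_e(\ell_{j,u}(\theta))$. Every $s_j$-$v$-path leaves $S$, so it arrives no
earlier than this value. An active path to $u$ followed by $e$ attains it. Hence $e$ is active, which contradicts
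$v\notin S$.
\end{proof}

\paragraph{Dynamic equilibria.} A single particle affects neither the queues nor the signals. It therefore compares
routes with $F$ and $N$ held fixed.

\begin{definition}[Multi-commodity Nash flow over time]
A flow over time $F$ that is feasible for $N$ is a \emph{Nash flow over time} if
\begin{equation}\label{eq:nash}\tag{N}
T_{P,v}(\theta)=\ell_{j,v}(\theta)\qquad\text{for all $j\in J$, $P\in\Paths_j$, $v\in P$ and $\diff H_P$-almost all
$\theta$.}
\end{equation}
\end{definition}

The next lemma is the reason why the jumps of the exit times do no harm. In a feasible flow, almost no particle meets
one on the path that it actually takes.

\begin{lemma}\label{lem:paths}
Let $F$ be feasible for $N$, and let $P\in\Paths$ and $v\in P$. Then $T_{P,v}$ carries $\diff H_P$ to $\diff F_{P,v}$,
and $\lT_{P,v}=T_{P,v}$ holds $\diff H_P$-almost everywhere.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:paths}]
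Both claims are trivial at the origin. Suppose that they hold at $u$, and let $e=uv\in P$. By Lemma~\ref{lem:arc}~(iii)
and~\eqref{eq:feasible}, $T_e$ carries $\diff F_{P,u}$ to $\diff F_{P,v}$. Since $T_e(\infty)=\infty$, the first claim
follows at $v$. The set $Z\subseteq[0,\infty)$ on which $\lT_e\ne T_e$ is a null set for $\diff F_e^+$ and hence for
$\diff F_{P,u}$. For $\diff H_P$-almost all $\theta$ we thus have $\lT_{P,u}(\theta)=T_{P,u}(\theta)\notin Z$, which
gives the second claim at $v$.
\end{proof}

Condition~\eqref{eq:nash} implies the arc-based conditions used in~\cite{ccl2015,sering2020}. Let
$\Theta_{j,e}\coloneqq\{\theta\mid e\in E'_{j,\theta}\}$.

\begin{lemma}\label{lem:nash}
Every Nash flow over time has the following properties.
\begin{enumerate}
\item $F_{P,v}(\ell_{j,v}(\theta))=H_P(\theta)$ for all $P\in\Paths_j$, $v\in P$ and $\theta$ with
$\ell_{j,v}(\theta)<\infty$.
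\item For all $j$, all $e=uv$ and almost all $\vartheta$, if $f_{j,e}^+(\vartheta)>0$ then
$\vartheta\in\ell_{j,u}(\Theta_{j,e})$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:nash}]
By~\eqref{eq:nash} and Lemma~\ref{lem:paths}, $\ell_{j,v}$ carries $\diff H_P$ to $\diff F_{P,v}$. The latter measure
has no atoms, so every level set of $\ell_{j,v}$ with a finite value is a null set for $\diff H_P$. The set
$\{\xi\mid\ell_{j,v}(\xi)\le\ell_{j,v}(\theta)\}$ differs from $[0,\theta]$ only within such a level set, which
proves~(i). If $e=uv\in P$, then $\diff H_P$ is concentrated on $\Theta_{j,e}$. Hence $\diff F_{P,u}$ is concentrated on
$\ell_{j,u}(\Theta_{j,e})$, which is Borel as a monotone image of a Borel set. Summing over $P$ proves~(ii).
\end{proof}

\section{Multi-commodity thin flows.}\label{sec:thin}
Thin flows describe derivatives, so they are the appropriate description when the arrival times have no jumps. In this
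section only, we assume that the transit times $\tau_e\ge0$ are constant, that $\nu_e(\theta)>0$ for all $\theta$, and
that each $N_e$ is unbounded. By Lemma~\ref{lem:arc}, the maps $T_e=N_e^{-1}\circ M_e$, and with them all $\ell_{j,v}$,
are then finite and locally absolutely continuous.

Following~\cite{sering2020}, we call $e=uv$ \emph{resetting} for $j$ and $\theta$ if
$z_e(\ell_{j,u}(\theta)+\tau_e)>0$, and we define the \emph{underlying static flow} and the \emph{foreign flow} by
\[x_{j,e}(\theta)\coloneqq F_{j,e}^+(\ell_{j,u}(\theta))\qquad\text{and}\qquad
y_{j,e}(\theta)\coloneqq\sum_{i\ne j}F_{i,e}^+(\ell_{j,u}(\theta)).\]

\begin{theorem}\label{thm:thin}
Under the assumptions of this section, the derivatives of a Nash flow over time form a \emph{multi-commodity thin flow}.
That is, for all $j$ and almost all $\theta$, the vector $(x'_{j,e}(\theta))_{e}$ is a static $s_j$-$t_j$-flow of value
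$r_j(\theta)$ that vanishes outside $E'_{j,\theta}$, and at $\theta$ we have
\begin{align}
\ell'_{j,s_j}&=1,\tag{TF1}\\
\ell'_{j,v}&=\min_{e=uv\in E'_{j,\theta}}\rho_{j,e}&&\text{for all }v\ne s_j,\tag{TF2}\\
\ell'_{j,v}&=\rho_{j,e}&&\text{for all }e=uv\text{ with }x'_{j,e}>0,\tag{TF3}
\end{align}
where
\[\rho_{j,e}\coloneqq\begin{dcases}\frac{x'_{j,e}+y'_{j,e}}{\nu_e(\ell_{j,v})}&\text{if $e=uv$ is resetting,}\\
\max\Big\{\ell'_{j,u},\frac{x'_{j,e}+y'_{j,e}}{\nu_e(\ell_{j,v})}\Big\}&\text{otherwise.}\end{dcases}\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:thin}]
Lemma~\ref{lem:nash}~(i) gives $x_{j,e}=\sum_{P\in\Paths_j:\,e\in P}H_P$. Together with~\eqref{eq:nash} this proves the
statement on $x'$. Equation (TF1) holds since $\ell_{j,s_j}(\theta)=\theta$.

By Lemma~\ref{lem:arc}~(iv), a version of $M_e'(\xi)$ is given by $f_e^+(\xi)$ if $z_e(\xi+\tau_e)>0$, and by
$\max\{\nu_e(\xi+\tau_e),f_e^+(\xi)\}$ otherwise. Moreover, $x'_{j,e}+y'_{j,e}=f_e^+(\ell_{j,u})\,\ell'_{j,u}$ almost
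everywhere. The functions $N_e\circ\ell_{j,v}$ and $M_e\circ\ell_{j,u}$ agree on $\Theta_{j,e}$. Almost everywhere on
this set we therefore have
\[\nu_e(\ell_{j,v})\,\ell'_{j,v}=\begin{cases}x'_{j,e}+y'_{j,e}&\text{if $e$ is resetting,}\\
\max\{\nu_e(\ell_{j,u}+\tau_e)\,\ell'_{j,u},\;x'_{j,e}+y'_{j,e}\}&\text{otherwise.}\end{cases}\]
In the second case $\ell_{j,v}=\ell_{j,u}+\tau_e$. Hence, for almost all $\theta$, every active arc satisfies
$\ell'_{j,v}=\rho_{j,e}$. This proves (TF3), and (TF2) follows with Lemma~\ref{lem:active}.
\end{proof}

If the capacities are constant and $r_j$ is a positive constant on an interval starting at $a_j$, the substitution
$\theta=a_j+\phi/r_j$ turns these equations into those of~\cite{sering2020}.

\section{Existence of multi-commodity Nash flows over time.}\label{sec:existence}
We look for the route choices, the flow and the plan at the same time, and on the whole time axis. The tool is the
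Kakutani--Fan--Glicksberg theorem~\cite[Corollary~17.55]{aliprantis2006}.

\begin{theorem}\label{thm:kfg}
Let $Y$ be a non-empty, compact and convex subset of a locally convex Hausdorff space. Let $\Psi$ be a set-valued map
from $Y$ to $Y$ with closed graph and non-empty convex values. Then $y\in\Psi(y)$ for some $y\in Y$.
\end{theorem}

\paragraph{Optimistic responses.} Let $F\in\X$, not necessarily feasible, and let $N$ be capacities. For
$P\in\Paths_j$ we consider the departure times at which $P$ is too slow even for an optimist:
\[O_P(F,N)\coloneqq\{\theta\in[0,\infty)\mid\lT_{P,v}(\theta)>\ell_{j,v}(\theta)\text{ for some }v\in P\}.\]
Let $B(F,N)$ be the set of all families $(\tilde H_P)_{P\in\Paths}$ of cumulative functions with
$\sum_{P\in\Paths_j}\tilde H_P=R_j$ for all $j$ and $\diff\tilde H_P(O_P(F,N))=0$ for all $P$.

\begin{lemma}\label{lem:response}
The map $B$ has non-empty convex values and a closed graph.
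\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:response}]
Convexity is clear. Fix an order on $\Paths_j$ and send the inflow $r_j(\theta)$ into the first path that consists of
arcs of $E'_{j,\theta}$. Such a path $P$ exists by Lemma~\ref{lem:active}, and it depends measurably on $\theta$. It
satisfies $\lT_{P,v}(\theta)\le T_{P,v}(\theta)=\ell_{j,v}(\theta)$ for all $v\in P$, so $\theta\notin O_P(F,N)$. Hence
$B(F,N)\neq\emptyset$.

Next, $T_{P,v}(\theta)$ is upper semicontinuous as a function of $(F,N,\theta)$. This follows by induction along $P$.
Let $(F^n,N^n,\theta_n)\to(F,N,\theta)$ and $e=uv\in P$. Every subsequence has a further subsequence along which
$T^n_{P,u}(\theta_n)$ converges in $[0,\infty]$ to some $\xi\le T_{P,u}(\theta)$. Along it, Lemma~\ref{lem:continuity}
and monotonicity give
\[\limsup T^n_{P,v}(\theta_n)\le T_e(\xi)\le T_{P,v}(\theta).\]
Consequently $\ell_{j,v}$ is upper semicontinuous, and the same argument shows that $\lT_{P,v}$ is lower
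semicontinuous. The set of all triples $(F,N,\theta)$ with $\theta\in O_P(F,N)$ is therefore open.

Now let $(F^n,N^n,\tilde H^n)\to(F,N,\tilde H)$ with $\tilde H^n\in B(F^n,N^n)$. Each $\theta\in O_P(F,N)$ lies in a
relatively open interval of $[0,\infty)$ that is contained in $O_P(F^n,N^n)$ for all large $n$. On this interval
$\tilde H^n_P$ is constant for large $n$, and so is $\tilde H_P$. Countably many such intervals cover $O_P(F,N)$. Thus
$\tilde H\in B(F,N)$.
\end{proof}

\begin{theorem}\label{thm:existence}
For every network as in Section~\ref{sec:dynamics} and every control rule as in Definition~\ref{def:rule} there is a
multi-commodity Nash flow over time on $[0,\infty)$ that obeys the rule. Its arrival times are finite if all resulting
cumulative capacities $N_e$ are unbounded.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:existence}]
For $(F,\gamma)\in\X\times\Gamma$ let $\Psi(F,\gamma)$ be the set of all pairs $(\tilde F,\tilde\gamma)$ such that
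\begin{enumerate}
\item the departures of $\tilde F$ belong to $B(F,N^\gamma)$,
\item $\tilde F_{P,v}=D_{P,v}$ for all $P$ and $e=uv\in P$, where $D_{P,v}$ is computed from $F$ and $N^\gamma$, and
\item $\tilde\gamma\in\Sel(F)$.
\end{enumerate}
By Lemma~\ref{lem:arc}~(i), $D_{P,v}$ is a part of $\bar N_e$, so $\tilde F\in\X$. Lemmas~\ref{lem:continuity}
and~\ref{lem:response} and Definition~\ref{def:rule} show that $\Psi$ has non-empty convex values and a closed graph.
Theorem~\ref{thm:kfg} provides a fixed point $(F,\gamma)$.

By (ii) and (iii), $F$ is feasible for $N^\gamma$ and obeys the rule. Let $P\in\Paths_j$ and $v\in P$. For
$\diff H_P$-almost all $\theta$, Lemma~\ref{lem:paths} and (i) give
\[T_{P,v}(\theta)=\lT_{P,v}(\theta)\le\ell_{j,v}(\theta)\le T_{P,v}(\theta).\]
This is~\eqref{eq:nash}. The last claim follows from the definition of $T_e$.
\end{proof}

With prescribed constant capacities, Theorems~\ref{thm:thin} and~\ref{thm:existence} contain the existence theorem
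of~\cite{sering2020} and answer the question on unending inflow raised there.

\begin{corollary}\label{cor:classical}
Every network with constant transit times $\tau_e\ge0$, constant capacities $\nu_e>0$ and locally integrable inflow
rates on $[0,\infty)$ has a multi-commodity Nash flow over time and a multi-commodity thin flow.
\end{corollary}

\paragraph{Limits of the earlier approach.} The first two examples show that the map from route choices to travel times
can be discontinuous, or not defined at all, in the setting of Theorem~\ref{thm:existence}.

\begin{example}\label{ex:jump}
Consider arcs $e_1=sv$ and $e_2=vt$ with transit time $1$. Their capacity is $1$, except that $e_1$ is red during
$[0,3)$ and $e_2$ is red during $[5,15)$. A direct arc $st$ has transit time $10$ and capacity $2$. Flow enters at rate
$2$ during $[0,1)$, and we send a rate $\mu\in(0,2)$ along $P=(e_1,e_2)$. For every $\theta\in[1,2]$ we get
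$T_{e_1}(\theta)=3+\mu$. Hence $T_{P,t}(\theta)=4+\mu$ if $\mu<1$, and $T_{P,t}(\theta)=14+\mu$ if $\mu\ge1$. The
arrival times are thus discontinuous in every $L^p$-norm, even when the path inflow rates converge uniformly.
\end{example}

\begin{example}\label{ex:loading}
Two commodities with inflow rate $1$ have the unique, arc-disjoint paths $(e_1,e_1')$ and $(e_2,e_2')$, and all transit
times are $0$. Arc $e_1$ shares a unit capacity with $e_2'$ and gives way to it, and $e_2$ does the same with $e_1'$.
For every $\mu\in[0,1]$, the flow in which both arcs of the first path release a rate $\mu$ and both arcs of the second
release a rate $1-\mu$ is feasible and obeys the rule.
\end{example}

\paragraph{The role of the assumptions.} The next two examples show that existence fails for natural variants of the
model, even with a single commodity.

\begin{example}
In Example~\ref{ex:jump}, let the red phase of $e_2$ start at time $4$. Suppose that, contrary to our definition of
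$T_e$, a particle could still pass at the instant at which the light turns red. If a positive volume takes $P$, almost
all of it arrives at time $15$ or later, whereas the direct arc arrives by time $11$. If no flow takes $P$, then $P$
offers the arrival time $4$, whereas the direct arc arrives at time $10$ or later. Hence there would be no equilibrium.
\end{example}

\begin{example}
Two parallel arcs $e_1$ and $e_2$ have transit times $2$ and $5$ and capacity $1$, and flow enters at rate $1$ during
$[0,1)$. A controller closes $e_1$ during $[2,12)$ if $F_{e_1}^+(1)>\frac12$ and leaves it open if
$F_{e_1}^+(1)<\frac12$. In case of equality it does one of the two. If $e_1$ stays open, all flow prefers $e_1$, and if
it is closed, all flow prefers $e_2$. Hence no Nash flow over time obeys this controller. Take the capacities as plans.
If both choices are allowed in case of equality, the graph is closed but one value is not convex. If only one is allowed,
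the values are convex but the graph is not closed.
\end{example}

\section{Bounded queues under the proportional rule.}\label{sec:stable}
With unending inflow, Theorem~\ref{thm:existence} alone does not prevent the queues from growing forever. We now show
that a simple signal rule admits an equilibrium in which they do not.

\paragraph{Networks.} We consider cycle-based signals as in Section~\ref{sec:dynamics} and assume the following.
\begin{itemize}
\item[(A1)] The transit times $\tau_e\ge0$ are constant.
\item[(A2)] Each $r_j$ is bounded, and there is an average rate $\bar r_j\ge0$ such that $R_j(\theta)-\bar r_j\theta$ is
bounded.
\item[(A3)] For each arc, the capacity per cycle $c_e(g)\coloneqq N_e^g(1)$ is affine in $g$ and positive on $\Splits$.
\end{itemize}
Constant rates and bounded periodic rates satisfy (A2). Assumption (A3) holds for an arc with constant positive
capacity. It also holds for a signalized arc that discharges at a fixed positive rate while green and has a positive
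minimum green time. The set $C\coloneqq c(\Splits)\subset(0,\infty)^E$ is compact and convex. Let $c_{\min}>0$ be the
smallest entry of any of its vectors. For $\zeta\in[0,\infty)^E$ we write $|\zeta|\coloneqq\sum_e\zeta_e$.

\paragraph{The proportional rule.} In cycle $k$ the \emph{proportional rule}~\cite{bdw2017,walton2014} selects a split
$g$ that maximizes
\[\sum_{e\in E}z_e(k)\log c_e(g),\]
where $z_e(k)=[F_e^+(k-\tau_e)-F_e^-(k)]_+$. The positive part only matters for infeasible $F$. The rule knows neither
the demands nor the routes. If the junctions choose their splits independently, the maximization separates and each
junction only needs its own queues.

\paragraph{Admissible demands.} We call the demand \emph{admissible} if there are a vector $c\in C$ and a static path
flow $(\bar x_P)_{P\in\Paths}\ge0$ with $\sum_{P\in\Paths_j}\bar x_P=\bar r_j$ for all $j$ and
$\bar x_e\coloneqq\sum_{P\ni e}\bar x_P\le c_e$ for all $e$. It is \emph{strictly admissible} if all of the latter
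inequalities can be made strict.

\begin{theorem}\label{thm:stable}
Assume (A1)--(A3).
\begin{enumerate}
\item If the demand is strictly admissible, there is a Nash flow over time that obeys the proportional rule and in which
all queues $z_e(\theta)$ and all travel times $\ell_{j,t_j}(\theta)-\theta$ are bounded on $[0,\infty)$.
\item If the demand is not admissible, then for every sequence of splits every feasible flow over time satisfies
$\liminf_{\theta\to\infty}|z(\theta)|/\theta>0$.
\end{enumerate}
\end{theorem}

To prove (i), we grant extra capacity whenever the total queue exceeds a threshold $n$. This keeps the queues of order
$n$. If the extra capacity were needed for every $n$, a rescaling would give a limit in which queues appear from nothing
and disappear again. An entropy inequality rules this out. Below, $K$ denotes positive constants that depend only on the
instance and may change from line to line.

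\paragraph{Boosted rules.} Let $r_{\max}$ be an upper bound on $\sum_jr_j$ and put
$\bar m\coloneqq\max\{1,|V|r_{\max}/c_{\min}\}$. Fix a continuous function $m\colon[0,\infty)\to[1,\bar m]$ with $m=1$ on
$[0,1]$ and $m=\bar m$ on $[2,\infty)$. The \emph{$n$-th boosted rule} selects the splits by the proportional rule and
multiplies all capacities in cycle $k$ by $m(|z(k)|/n)$. It is a control rule with plans
$(\Splits\times[1,\bar m])^{\N}$ and maximal capacities enlarged by the factor $\bar m$. By Theorem~\ref{thm:existence},
it is obeyed by a Nash flow over time $F^n$ with capacities $N^n$ and queues $z^n$.

All flow rates are bounded by a constant independent of $n$, and hence so is the volume that is in transit outside the
queues. Writing $F_{P,t}$ for the function at the last node of $P$ and omitting $n$, we obtain
\begin{equation}\label{eq:volume}
|z(\theta)|\le\sum_{P\in\Paths}\big(H_P(\theta)-F_{P,t}(\theta)\big)
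=\sum_{e\in E}\big(F_e^+(\theta)-F_e^-(\theta)\big)\le|z(\theta)|+K.
\end{equation}
Lemma~\ref{lem:arc} gives $F_{P,t}\le F_{P,v}\le H_P$ for $v\in P$. As $N_e$ grows by at least $c_{\min}$ in each cycle,
it also gives
\begin{equation}\label{eq:exit}
N_e(T_e(\theta))=N_e(\theta+\tau_e)+z_e(\theta+\tau_e)\qquad\text{and}\qquad
T_e(\theta)\le\theta+\tau_e+2+\frac{z_e(\theta+\tau_e)}{c_{\min}}.
\end{equation}
These relations hold equally for all feasible flows without a boost.

\begin{lemma}\label{lem:boost}
For all large $n$ we have $0\le H^n_P(\theta)-F^n_{P,v}(\theta)\le Kn$ for all $P$, $v\in P$ and $\theta$. In
particular, $|z^n(\theta)|\le Kn$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Let $W\coloneqq\sum_P\sum_{v\in P}(H_P-F_{P,v})$. Then $W\le|V|(|z|+K)$ by~\eqref{eq:volume}, and
\[W(k+1)-W(k)\le|V|r_{\max}-\sum_{e\in E}\big(F_e^-(k+1)-F_e^-(k)\big).\]
If $|z(k)|\ge2n$ and $n$ is large, the longest queue stays positive throughout cycle $k$. Its arc then releases at least
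$\bar mc_{\min}\ge|V|r_{\max}$, so $W(k+1)\le W(k)$. Otherwise $W(k+1)\le|V|(2n+K+r_{\max})$. By induction $W(k)\le Kn$
for all $k\in\N$, and the claim follows since $W$ is Lipschitz continuous.
\end{proof}

\paragraph{The rescaled limit.} For $\zeta\in[0,\infty)^E$ let
\[\Phi(\zeta)\coloneqq\max_{c\in C}\sum_{e\in E}\zeta_e\log c_e,\]
and let $C^*(\zeta)$ be the set of maximizers. The function $\Phi$ is Lipschitz continuous with $\Phi(0)=0$, and $C^*$
has a closed graph.

\begin{lemma}\label{lem:limit}
Suppose that for every $n$ there is a $k_n\in\N$ with $|z^n(k_n)|>n$. Then there are an interval $I=(a,\infty)$ with
$-\infty\le a<0$ and non-decreasing Lipschitz functions $F_{P,v},N_e\colon I\to\R$ with the following properties, where
$H_P$ and $F_e^\pm$ are defined as before, $\nu_e\coloneqq N_e'$ and $z_e\coloneqq F_e^+-F_e^-$.
\begin{itemize}
\item[(L1)] $\sum_{P\in\Paths_j}H_P(\theta)=\bar r_j\theta$. The function $z$ is non-negative and bounded with
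$|z(0)|\ge1$. If $a$ is finite, then $z(\theta)\to0$ as $\theta\downarrow a$.
\item[(L2)] For almost all $\theta$ we have $\nu(\theta)=m(|z(\theta)|)\,\hat c(\theta)$ with
$\hat c(\theta)\in C^*(z(\theta))$, and $f_e^-(\theta)=\nu_e(\theta)$ whenever $z_e(\theta)>0$.
\item[(L3)] The maps $T_e\coloneqq N_e^{-1}\circ(N_e+z_e)$ are non-decreasing and Lipschitz continuous, and
$F_{P,v}\circ T_e=F_{P,u}$ for all $e=uv\in P$.
\item[(L4)] With $\ell_j\coloneqq\min_{P\in\Paths_j}T_{P,t}$ we have $F_{P,t}\circ\ell_j=H_P$ for all $P\in\Paths_j$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:limit}]
For $\theta\ge-k_n/n$ define
\begin{align*}
\hat F^n_{P,v}(\theta)&\coloneqq\frac{F^n_{P,v}(k_n+n\theta)-H^n_P(k_n)}{n},&
\hat N^n_e(\theta)&\coloneqq\frac{N^n_e(k_n+n\theta)-N^n_e(k_n)}{n},\\
\hat z^n_e(\theta)&\coloneqq\frac{z^n_e(k_n+n\theta)}{n},&
\hat T^n_e(\theta)&\coloneqq\frac{T^n_e(k_n+n\theta)-k_n}{n}.
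\end{align*}
Since the network starts empty, $|\hat z^n(\theta)|\le K(\theta+k_n/n)$, and in particular $k_n/n\ge1/K$. We pass to a
subsequence with $-k_n/n\to a\in[-\infty,0)$. The functions $\hat F^n_{P,v}$ and $\hat N_e^n$ are uniformly Lipschitz,
and their values at $0$ are bounded by Lemma~\ref{lem:boost}. Along a further subsequence they converge locally uniformly
on $I$ to functions $F_{P,v}$ and $N_e$. The rescaled transit times $\tau_e/n$ vanish, so $\hat z^n\to z$. Now (L1)
follows from (A2), Lemma~\ref{lem:boost} and the bound on $\hat z^n$ above.

Let $c^n(\theta)\in C$ and $m^n(\theta)$ be the vector $c(g)$ and the multiplier of the cycle that contains
$k_n+n\theta$. Then $\hat N^n(\theta)$ differs from $\int_0^\theta m^nc^n\diff\xi$ by at most $K/n$, and
$m^n\to m(|z|)$ locally uniformly. Along a subsequence, $c^n$ converges weakly in $L^2$ on each compact subinterval of
$I$ to a function $\hat c$ with values in $C$. It follows that $\nu=m(|z|)\hat c$. By the proportional rule,
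$\sum_ez_e\log c_e^n\to\Phi(z)$ locally uniformly. On a compact interval the functional $c\mapsto\int\sum_ez_e\log c_e$
is concave and $L^2$-continuous on the $C$-valued functions, and hence weakly upper semicontinuous. Therefore
$\int\sum_ez_e\log\hat c_e\ge\int\Phi(z)$, which means that $\hat c\in C^*(z)$ almost everywhere. On a compact interval
with $z_e>0$ we have $\hat z_e^n>0$ for large $n$. By Lemma~\ref{lem:arc}~(iv), the rescaled outflow of $e$ has the same
increments as $\hat N_e^n$ there, and this passes to the limit. This proves (L2).

In particular $\nu_e\ge c_{\min}$, so $T_e$ is well-defined and Lipschitz continuous. Let $\theta_n\to\theta\in I$.
By~\eqref{eq:exit} we have $0\le\hat T_e^n(\theta_n)-\theta_n\le K$, and every accumulation point $\vartheta$ of
$\hat T^n_e(\theta_n)$ satisfies $N_e(\vartheta)=N_e(\theta)+z_e(\theta)$. Hence $\hat T_e^n(\theta_n)\to T_e(\theta)$.
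This kind of convergence is preserved by compositions and finite minima. Thus Lemma~\ref{lem:arc}~(ii)
and~\eqref{eq:feasible} give (L3) in the limit, and Lemma~\ref{lem:nash}~(i) gives (L4).
\end{proof}

\paragraph{Entropy.} In the next two lemmas all symbols refer to this limit. The first one bounds the variation of the
queues on an interval of any length by their size at its two ends.

\begin{lemma}\label{lem:entropy}
For all $\alpha<\beta$ in $I$ we have
\[\int_\alpha^\beta\sum_{e\in E}z_e'(\theta)^2\diff\theta\le K\big(|z(\alpha)|+|z(\beta)|\big).\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We have $0\le T_e(\theta)-\theta\le z_e(\theta)/c_{\min}$. Since $z$ is Lipschitz continuous, induction along a path
gives
\begin{equation}\label{eq:delay}
0\le T_{P,v}(\theta)-\theta\le K|z(\theta)|.
\end{equation}
By (L3) we have $F_{P,v}\circ T_{P,v}=H_P$. Hence $T_{P,v}$ maps the measure $\diff H_P$ on $[\alpha,\beta]$ to the
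measure $\diff F_{P,v}$ on $[T_{P,v}(\alpha),T_{P,v}(\beta)]$.

Let $P\in\Paths_j$. If $\ell_j(\theta)<T_{P,t}(\theta)$, then by (L4) the function $F_{P,t}$ takes the value
$H_P(\theta)$ on an interval of positive length. There are only countably many such values. Hence $\ell_j=T_{P,t}$, and
therefore $\ell_j'=T_{P,t}'$, holds $\diff H_P$-almost everywhere.

Summing (L3) over the paths gives $F_e^-\circ T_e=F_e^+$. At $\diff F_e^+$-almost every $\xi$, the map $T_e$ is thus
differentiable with $f_e^-(T_e(\xi))\,T_e'(\xi)=f_e^+(\xi)>0$. Since $\diff F_{P,u}\le\diff F_e^+$ for $e=uv\in P$, the
time $T_{P,u}(\theta)$ is such a point for $\diff H_P$-almost all $\theta$. For $\diff H_P$-almost all $\theta$ the chain
rule now yields
\[\ell_j'(\theta)-1\ge\log\ell_j'(\theta)
=\sum_{e=uv\in P}\Big(\log f_e^+(T_{P,u}(\theta))-\log f_e^-(T_{P,v}(\theta))\Big).\]
We integrate this over $[\alpha,\beta]$ with respect to $\diff H_P$ and sum over all paths. With $0\log0=0$ we get
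\[\sum_{j\in J}\bar r_j\int_\alpha^\beta(\ell_j'-1)\diff\theta\ge\sum_{P\in\Paths}\sum_{e=uv\in P}
\bigg(\int_{T_{P,u}(\alpha)}^{T_{P,u}(\beta)}f_{P,u}\log f_e^+\diff\xi
-\int_{T_{P,v}(\alpha)}^{T_{P,v}(\beta)}f_{P,v}\log f_e^-\diff\xi\bigg).\]
The left side is at most $K|z(\beta)|$ by~\eqref{eq:delay}. The integrands on the right are bounded, since
$|f_{P,u}\log f_e^+|\le|f_e^+\log f_e^+|\le K$, and likewise for the outflow. By~\eqref{eq:delay} we may therefore
replace each interval of integration by $[\alpha,\beta]$, at a cost of at most $K(|z(\alpha)|+|z(\beta)|)$. This gives
\begin{equation}\label{eq:entropy}
\int_\alpha^\beta\sum_{e\in E}\big(f_e^+\log f_e^+-f_e^-\log f_e^-\big)\diff\theta\le K\big(|z(\alpha)|+|z(\beta)|\big).
\end{equation}

Let $L>0$ be an upper bound on all rates $f_e^\pm$. We claim that almost everywhere
\begin{equation}\label{eq:convex}
f_e^+\log f_e^+-f_e^-\log f_e^-\ge(1+\log\nu_e)\,z_e'+\frac{(z_e')^2}{2L}.
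\end{equation}
Almost everywhere on $\{z_e=0\}$ we have $z_e'=f_e^+-f_e^-=0$, and both sides vanish. On $\{z_e>0\}$ we have
$f_e^-=\nu_e$, and \eqref{eq:convex} holds because the second derivative of $y\log y$ is at least $1/L$ on $(0,L]$.

It remains to integrate the first term on the right of~\eqref{eq:convex}. For almost every $\theta$, the function
$\xi\mapsto\Phi(z(\xi))-\sum_ez_e(\xi)\log\hat c_e(\theta)$ is non-negative, vanishes at $\theta$ and is differentiable
there. Hence $(\Phi\circ z)'=\sum_ez_e'\log\hat c_e$ almost everywhere. With (L2) we obtain
\[\sum_{e\in E}(1+\log\nu_e)\,z_e'=(\Lambda\circ z)',\qquad\text{where}\quad
\Lambda(\zeta)\coloneqq|\zeta|+\int_0^{|\zeta|}\log m(y)\diff y+\Phi(\zeta).\]
Since $\Lambda$ is Lipschitz continuous with $|\Lambda(\zeta)|\le K|\zeta|$, the lemma follows from~\eqref{eq:entropy}
and~\eqref{eq:convex}.
\end{proof}

Far out in time the queues must therefore be almost constant. There the spare capacity forces them to be small.

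\begin{lemma}\label{lem:ends}
If the demand is strictly admissible, then $z(\theta)\to0$ as $\theta\to\infty$ and as $\theta\downarrow a$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ends}]
A finite end $a$ is covered by (L1). Let $\theta_i\to\infty$, or let $\theta_i\to a=-\infty$, and suppose that
$z(\theta_i)\to\zeta$. As $z$ is bounded, it suffices to show that $\zeta=0$. Lemma~\ref{lem:entropy} gives
$z'\in L^2(I)$. By the Cauchy--Schwarz inequality, $z(\theta_i+\xi)\to\zeta$ uniformly for $\xi$ in bounded sets.

Fix $c^*\in C^*(\zeta)$ and put $q_e\coloneqq\zeta_e/c_e^*$. If $\zeta_e>0$, then all maximizers in $C^*(\zeta)$ have the
same entry $c_e^*$, since the logarithm is strictly concave. As $C^*$ has a closed graph,
$\hat c_e(\theta_i+\xi)\to c_e^*$ in the essential supremum norm on bounded sets. Recall that $\nu_e\ge\hat c_e$ and that
$T_e(\theta)-\theta$ is bounded. Hence for every $\eta>0$ and every bounded set of values $\xi$ we have
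\[T_e(\theta_i+\xi)\le\theta_i+\xi+q_e+\eta\qquad\text{for all large }i.\]
If $\zeta_e=0$, the same holds because $T_e(\theta)-\theta\le z_e(\theta)/c_{\min}$.

Let $d_j\coloneqq\min_{P\in\Paths_j}\sum_{e\in P}q_e$. Following a minimizing path, we get
$\ell_j(\theta_i-d_j-|V|\eta)\le\theta_i$ for large $i$. By (L4), \emph{every} path $P\in\Paths_j$ then satisfies
$F_{P,t}(\theta_i)\ge H_P(\theta_i-d_j-|V|\eta)$. With (L1) it follows that
\[|z(\theta_i)|=\sum_{P\in\Paths}\big(H_P(\theta_i)-F_{P,t}(\theta_i)\big)\le\sum_{j\in J}\bar r_j\,(d_j+|V|\eta).\]
Choose $\bar x$, $c\in C$ and $\varepsilon>0$ with $(1+\varepsilon)\bar x_e\le c_e$ for all $e$. The optimality of $c^*$
in the convex set $C$ gives $\sum_e\zeta_e(c_e-c_e^*)/c_e^*\le0$, that is, $\sum_ec_eq_e\le|\zeta|$. Letting
$i\to\infty$ and $\eta\to0$, we conclude that
\[|\zeta|\le\sum_{j\in J}\bar r_jd_j\le\sum_{e\in E}\bar x_eq_e\le\frac{1}{1+\varepsilon}\sum_{e\in E}c_eq_e
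\le\frac{|\zeta|}{1+\varepsilon}.\]
Thus $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(i) Suppose that the hypothesis of Lemma~\ref{lem:limit} holds. We let $\alpha\downarrow a$ and $\beta\to\infty$ in
Lemma~\ref{lem:entropy}. By Lemma~\ref{lem:ends} the right side tends to $0$. So $z$ is constant, and the constant is
$0$. This contradicts $|z(0)|\ge1$.

Hence there is an $n$ with $|z^n(k)|\le n$ for all $k\in\N$. For this $n$ all multipliers equal $1$, so $F^n$ is a Nash
flow over time that obeys the proportional rule itself. Its queues are bounded because they are Lipschitz continuous, and
its travel times are bounded by~\eqref{eq:exit}.

(ii) Suppose that a feasible flow satisfies $|z(\theta_i)|/\theta_i\to0$ for some sequence $\theta_i\to\infty$. Along a
subsequence, $H_P(\theta_i)/\theta_i\to\bar x_P$ for all $P$ and $N(\theta_i)/\theta_i\to c$. We have $c\in C$ since $C$
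is compact and convex, and $\sum_{P\in\Paths_j}\bar x_P=\bar r_j$ by (A2). By~\eqref{eq:volume},
$F_{P,v}(\theta_i)/\theta_i\to\bar x_P$ for all $v\in P$. Now $F_e^-\le N_e$ gives $\bar x_e\le c_e$, so the demand is
admissible.
\end{proof}

\section{Conclusion and further research.}\label{sec:conclusion}
The existence of multi-commodity Nash flows over time does not depend on a finite horizon, on positive capacities, or on
continuous travel times. It suffices that the exit times are semicontinuous in the right direction and that almost no
particle meets a jump on its own route. This allows us to model signals with their red phases, and to let them react to
the traffic by any rule with closed graph and convex values. Under (A1)--(A3), the proportional rule moreover has an
equilibrium with bounded queues for every strictly admissible demand, while no routing and no signal timing can serve a
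demand that is not admissible.

\paragraph{Open problems.} The proof of Theorem~\ref{thm:stable} is by contradiction and gives no explicit bound on the
queues. It would be interesting to know how the bound depends on the spare capacity, and what happens for demands that
are admissible but not strictly so. We also do not know whether the minimum green times in (A3) are needed. They enter
our proof by ensuring that a short queue causes only a short wait. Finally, Theorem~\ref{thm:thin} requires positive
capacities. With red phases the arrival times jump, and a notion of thin flow for this case would have to describe the
jumps as well.

\appendix
\section*{Appendix. Technical proofs.}

\begin{proof}[Proof of Lemma~\ref{lem:arc}]
(i) For fixed $\xi$, the expression in~\eqref{eq:outflow} is non-decreasing in $\vartheta$, and its increments are at
most those of $N$. The infimum inherits both properties. The choice $\xi=\vartheta$ gives $0\le D\le A$, so $D(0)=0$ and
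$D$ is a part of $N$. By continuity there is a $\theta\le\vartheta$ with $A(\theta)=D(\vartheta)$. As $\tilde A$ is
constant wherever $A$ is, $\tilde D(\vartheta)$ is well-defined and at most $\tilde A(\vartheta)$. For
$\vartheta\le\vartheta'$ we can choose corresponding times $\theta\le\theta'$, and then
\[0\le\tilde D(\vartheta')-\tilde D(\vartheta)\le A(\theta')-A(\theta)=D(\vartheta')-D(\vartheta).\]

(ii) The functions $A$ and $M$ are non-decreasing, and hence so are $\lT$ and $T$. We claim that
\begin{equation}\label{eq:sandwich}
N(\vartheta)>M(\theta)\;\Rightarrow\;\vartheta>\theta\text{ and }D(\vartheta)\ge A(\theta),\qquad\quad
N(\vartheta)\le M(\theta)\;\Rightarrow\;D(\vartheta)\le A(\theta).
\end{equation}
In the first case $\vartheta>\sigma(\theta)\ge\theta$, since $M(\theta)\ge N(\sigma(\theta))$. The expression
in~\eqref{eq:outflow} is at least $A(\theta)$, by the definition of $M$ if $\xi\le\theta$ and by monotonicity if
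$\xi>\theta$. In the second case, for every $\eta>0$ there is a $\xi\le\theta$ with
$N(\vartheta)-N(\sigma(\xi))\le A(\theta)-A(\xi)+\eta$. The right side is positive, so
$D(\vartheta)\le A(\theta)+\eta$. This proves~\eqref{eq:sandwich}, and the first implication gives $\lT\le T$. If
$T(\theta)<\infty$, the continuity of $N$ gives $N(T(\theta))=M(\theta)$. By~\eqref{eq:sandwich} and the continuity of
$D$ we get $D(T(\theta))=A(\theta)$, and hence $\tilde D(T(\theta))=\tilde A(\theta)$.

(iii) Put $\lambda^-(y)\coloneqq\inf\{\vartheta\mid D(\vartheta)\ge y\}$ and
$\lambda^+(y)\coloneqq\inf\{\vartheta\mid D(\vartheta)>y\}$. By~\eqref{eq:sandwich},
\[\lambda^-(A(\theta))\le\lT(\theta)\le T(\theta)\le\lambda^+(A(\theta)).\]
If $\lambda^-(y)<\lambda^+(y)$, then $D=y$ on an interval of positive length, which happens for only countably many $y$.
Each set $A^{-1}(y)$ is a null set for $\diff A$. Hence all four terms agree $\diff A$-almost everywhere, and thus also
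$\diff\tilde A$-almost everywhere. It follows that
\[\diff\tilde A(\{\theta\mid T(\theta)\le\vartheta\})=\diff\tilde A(\{\theta\mid A(\theta)\le D(\vartheta)\})
=\tilde D(\vartheta).\]

(iv) On $[0,\tau]$ the choice $\xi=0$ gives $D=z=0$. For $\theta\ge0$ put $U(\theta)\coloneqq A(\theta)-N(\theta+\tau)$
and $U_*(\theta)\coloneqq\min_{0\le\xi\le\theta}U(\xi)$. The definitions give
\[D(\theta+\tau)=N(\theta+\tau)+U_*(\theta),\qquad z(\theta+\tau)=U(\theta)-U_*(\theta)\ge0,\qquad
M(\theta)=A(\theta)-U_*(\theta),\]
and the formula for $M$ follows. Where $z(\theta+\tau)>0$, the function $U_*$ is locally constant, so $D'=\nu$. Almost
everywhere on $\{z=0\}$ we have $z'=0$, so $D'(\vartheta)=A'(\vartheta-\tau)$, and this is at most $\nu(\vartheta)$
by~(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
Fix $b<\infty$, let $\vartheta\le b$, and let $\|\cdot\|$ be the supremum norm on $[0,\sigma(b)]$. The infimum
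in~\eqref{eq:outflow} can be restricted to $\xi\le\vartheta$. Hence
$|D^n(\vartheta)-D(\vartheta)|\le\|A^n-A\|+2\|N^n-N\|$. Choose $\xi,\xi_n\le\vartheta$ with $A(\xi)=D(\vartheta)$ and
$A^n(\xi_n)=D^n(\vartheta)$. Since $\tilde A$ is a part of $A$,
\[|\tilde D^n(\vartheta)-\tilde D(\vartheta)|\le\|\tilde A^n-\tilde A\|+|A(\xi_n)-A(\xi)|
\le\|\tilde A^n-\tilde A\|+\|A^n-A\|+|D^n(\vartheta)-D(\vartheta)|.\]
This proves the convergence of the outflows.

The function $M$ is right-continuous. Indeed, for $\delta>0$ we have
\[M(\theta)\le M(\theta+\delta)\le\max\{M(\theta),N(\sigma(\theta+\delta))\}+A(\theta+\delta)-A(\theta),\]
and $N(\sigma(\theta+\delta))\to N(\sigma(\theta))\le M(\theta)$ as $\delta\downarrow0$. Now let
$T(\theta)<\vartheta<\infty$. Then $\theta<\infty$ and $N(\vartheta)>M(\theta+\delta)$ for some $\delta>0$. Since
$M^n\to M$ pointwise, all large $n$ satisfy $N^n(\vartheta)>M^n(\theta+\delta)\ge M^n(\theta_n)$, and hence
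$T^n(\theta_n)\le\vartheta$. This proves the claim on $T$.

Finally, suppose that $\vartheta_n\coloneqq\lT^n(\theta_n)$ converges along a subsequence to some $\vartheta<\infty$.
From $\vartheta_n\ge\theta_n$ and $D^n(\vartheta_n)\ge A^n(\theta_n)$ we obtain $\vartheta\ge\theta$ and
$D(\vartheta)\ge A(\theta)$. Hence $\lT(\theta)\le\vartheta$.
\end{proof}

\end{document}
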